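# Exact Constants in the Symmetrization Inequality for Sums of Independent Centered Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $D(p)$ be the least constant in the inequality $\|\sum\xi_i\|_p\le D(p)\|\sum\varepsilon_i\xi_i\|_p$, where the $\xi_i$ are independent centered real random variables and the $\varepsilon_i$ are independent random signs. The classical estimate is $D(p)\le 2$. We prove that $\sup_{p\ge2}D(p)=1.1856\ldots$. For all real $p$ above a threshold, which we do not compute, and for $p=2,4,6$, we find $D(p)$ exactly: it is the largest ratio of the $L_p$ norms of a centered Poisson variable and a symmetric Poisson difference with the same variance. We also find the asymptotics of $D^p(p)$ as $p\to\infty$.

## 1. Introduction. Statement of problem

Let $p\ge2$, let $\xi_1,\dots,\xi_n\in L_p$ be independent real random variables with $\mathbf E\xi_i=0$, and let $\varepsilon_1,\dots,\varepsilon_n$ be independent symmetric signs, independent of the $\xi_i$. Put

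$$
T=\sum\xi_i,\qquad \tilde T=\sum\varepsilon_i\xi_i,\qquad D(p)=\sup_n\ \sup_{\{\xi_i\}}\ \frac{\|T\|_p}{\|\tilde T\|_p},
$$

where the zero family is excluded. The symmetrization lemma [2, Lemma 6.3] gives $D(p)\le2$. This factor is the usual cost of transferring a moment bound from symmetric to centered summands; see for instance [3].

Denote by $C(p)$ and $S(p)$ the exact Rosenthal constants for centered and for symmetric summands. Let $\theta,\tau_1,\tau_2$ be independent Poisson variables with means $\lambda,\lambda/2,\lambda/2$, and put

$$
L(p,\lambda)=\mathbf E|\theta-\lambda|^p=e^{-\lambda}\sum_{k\ge0}|k-\lambda|^p\frac{\lambda^k}{k!},\qquad
K(p,\lambda)=\mathbf E|\tau_1-\tau_2|^p=2e^{-\lambda}\sum_{k\ge1}k^pI_k(\lambda),
$$

where $I_k$ is the modified Bessel function. For $p\ge4$ one has $S^p(p)=K(p,1)$ by [4], [5]. Also $C^p(p)=L(p,1)$, by [6] for even $p$, by [7] for $p\ge5$, and by [8] for $4<p<5$.

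Naimark and Ostrovsky [1] studied these two functions side by side. They recall the bound $C(p)\le2S(p)$, while their expansions show that $C(p)/S(p)\to1$. So, for large $p$, the lack of symmetry costs almost nothing when two worst cases are compared. We ask what it can cost for one and the same sum.

**We show that $D(p)$ tends neither to 1 nor to 2, find its supremum over $p\ge2$, and determine it exactly for all sufficiently large $p$.** The answer is given by the functions $L$ and $K$, with $\lambda$ proportional to $p$.

The closest earlier results known to us are the following. Cox and Kemperman [9] and Ruzankin [10] found sharp moment bounds for two centered or two symmetric summands. Lemma 5 of [8] compares $\mathbf E|X+Y|^p$ with $\mathbf E|X-Y|^p$ for $4<p<5$. Kashlak [11] replaces the factor 2 by an additive Wasserstein measure of asymmetry. We know of no earlier bound for $\sup_{p\ge 2}D(p)$ below 2. Utev's compound Poisson comparison, on which [4], [7] and [8] rest, does not reduce our problem, since it increases both the numerator and the denominator.

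We borrow several tools:

- Lindeberg's replacement method and exponential tilting;
- the zero-bias identity [12], applied to Rosenthal's inequality in [13];
- the Fourier representation of moments, as used in [14];
- Pinelis's variation of the Lévy measure [7].

## 2. Main results

Define

$$
c=\max_{z>0}\frac{\operatorname{arccosh}(e^z-z)}{z}=1.1856\ldots
$$

The maximum is attained at a single point $z_0=2.23\ldots$. Thus $c$ is the least positive number with $e^z-z\le\cosh cz$ for all real $z$.

This gives at once $\mathbf Ee^{T}\le\mathbf Ee^{c\tilde T}$, an elementary fact for which we claim no novelty. The same termwise argument fails for powers: $\mathbf E|1+\xi|^4>\mathbf E|1+c\varepsilon\xi|^4$ for a centered Bernoulli variable $\xi$ with small parameter. Nevertheless the following holds.

**Theorem 1.** *For every real $p\ge2$ and all independent centered $\xi_i\in L_p$,*

$$
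\Big\|\sum\xi_i\Big\|_p\le c\,\Big\|\sum\varepsilon_i\xi_i\Big\|_p .
$$

*Moreover, $\sup_{p\ge2}D(p)=\lim_{p\to\infty}D(p)=c$.*

**Theorem 2.** *There is an absolute constant $p_0$ such that for every real $p\ge p_0$*

$$
D^p(p)=\max_{\lambda>0}\frac{L(p,\lambda)}{K(p,\lambda)}. \tag{1}
$$

Our proof does not give a numerical value of $p_0$. Put

$$
\lambda_0=\frac1{z_0(e^{z_0}-1)}\approx0.0538,\qquad
\kappa=\frac12\left(\frac{1+\lambda_0z_0^2c^2\cosh cz_0}{1+\lambda_0z_0^2e^{z_0}}\right)^{1/2}\approx0.512 .
$$

**Theorem 3.** *As $p\to\infty$, we have $D^p(p)\sim\kappa c^p$, that is,*

$$
D(p)=c\left(1+\frac{\log\kappa}{p}+o\Big(\frac1p\Big)\right).
$$

*Any maximizers $\lambda(p)$ in (1) satisfy $\lambda(p)\sim\lambda_0p$.*

**Theorem 4.** *Formula (1) holds for $p=2,4,6$, with*

$$
D(2)=D(4)=1,\qquad D^6(6)=1+\frac{10}{15+2\sqrt{15}} .
$$

*It fails for every $p\in(2,4)$.*

## 3. Auxiliary results

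We write $x^{\langle s\rangle}=|x|^s\operatorname{sgn}x$, $\ T_i=T-\xi_i$, $\ \tilde T_i=\tilde T-\varepsilon_i\xi_i$ and $B=\mathbf ET^2=\mathbf E\tilde T^2$.

**1. The constant $c$.** The quotient defining $c$ exceeds 1 and tends to 1 at $0$ and at $\infty$. Hence its maximum is attained at some $z_0>0$. For $z<0$ we have $e^z-z<\cosh z$. Therefore

$$
\rho(z):=\cosh cz-e^z+z\ge0\quad(z\in\mathbb R),\qquad \rho(-z)\ge\tfrac12(c^2-1)z^2\quad(z\ge0). \tag{2}
$$

The function $\rho''$ is a combination of three exponentials, so it has at most two real zeros, counted with multiplicity. Thus $\rho$ has at most four. Since $0$ and $z_0$ are multiple zeros, they are the only zeros, and

$$
\rho(z_0)=\rho'(z_0)=0,\qquad \rho''(z_0)>0,\qquad\rho''(0)=c^2-1>0. \tag{3}
$$

In particular, $\kappa>1/2$.

We use only the numerical bounds $1.1855<c<1.189$, which imply $c^4<2$ and $0.9<\frac{\log c}{c-1}<0.92$. The lower bound follows by taking $z=2.25$.

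For the upper bound, the same count of zeros shows that the quotient takes each value at most twice, so it is unimodal. Its values at $2$ and $2.25$ then give $z_0>2$. The function $\cosh(1.189z)-e^z+z$ is convex on $[2,\infty)$. At $z=2.2$ its value exceeds $0.05$ and its derivative lies in $(0,0.07)$. So it is positive on $[2,\infty)$, and in particular at $z_0$.

**2. A two-point inequality.** *Let $q\ge2$, $a=c^{1+2/q}$ and $G_q(y)=\frac12(|1+y|^q+|1-y|^q)$. Then*

$$
|1+x|^q-qx\le G_q(ax),\qquad x\in\mathbb R. \tag{4}
$$

The case $q=2$ is trivial, so let $s=q-1>1$. For $x\ge0$ we have $(1+x)^s+(1-x)^{\langle s\rangle}\ge2$. Integration shows that the left side of (4) is at least as large at $x$ as at $-x$. So let $x>0$, and put

$$
y=ax,\qquad H(x)=G_q(ax)-(1+x)^q+qx .
$$

Note that $H(0)=H'(0)=0$ and $a^2<2$. Put also

$$
\tau=\frac{2\log c}{q(c-1)},\qquad x_1=2(e^\tau-1).
$$

By concavity of $t\mapsto(1+t)^{c-1}$,

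$$
(1+x)^c\le1+cx(1+x/2)^{c-1}\le1+y\qquad(x\le x_1). \tag{5}
$$

*Case (a): $(1+y)^s\le a^2$.* Here $y<1$. We have $G_{q-2}(y)\ge1$ if $q\ge3$, and $G_{q-2}(y)\ge1-y/2$ if $q<3$. In both cases $G_{q-2}(y)\ge1/(1+y)$. Hence

$$
H''(x)/(qs)=a^2G_{q-2}(y)-(1+x)^{q-2}\ge(1+y)^{q-2}-(1+x)^{q-2}\ge0 .
$$

These $x$ form an interval starting at $0$, so $H\ge0$ on it.

*Case (b): $(1+y)^s>a^2$ and $x\le x_1$.* Let $z=q\log(1+x)$. We use $|1-y^2|^q\ge1-qy^2$, then (5), and then (2) together with $x-\log(1+x)\ge\frac{x^2}{2(1+x)}$:

$$
G_q(y)\ge\cosh\big(q\log(1+y)\big)-\frac{qy^2}{2(1+y)^q}\ge\cosh cz-\frac{qx^2}{2(1+x)}\ge e^z-qx .
$$

This is (4).

*Case (c): $x\ge x_1$.* We already know that $H(x_1)\ge0$, so it suffices to prove $H'(x)\ge0$. We have

$$
\frac{H'(x)}{q(1+x)^s}=U+V-1,\qquad U=\frac a2\Big(\frac{1+y}{1+x}\Big)^s,\qquad V=\frac{1+\frac a2(y-1)^{\langle s\rangle}}{(1+x)^s}>0 .
$$

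The ratio $(1+y)/(1+x)$ increases with $x$, so by (5) it is at least $(1+x_1)^{c-1}$. Moreover,

$$
\log(1+x_1)=\log(2e^\tau-1)\ge\frac{2\tau}{1+\tau/2},
$$

because both sides vanish at $\tau=0$ and $2/(1+\tau)$ lies between their derivatives. Therefore

$$
U\ge\tfrac12c^{m(q)},\qquad m(q)=1+\frac2q+\frac{4(q-1)}{q+0.92}.
$$

The function $m$ increases on $[2,\infty)$.

If $q\le5$, then $a>1.25$ and $\tau>0.36$. Hence $y>1$ and $1+x\le1.8+0.8(y-1)$. By convexity,

$$
(1+x)^s\le2.6^{s-1}\big(1.8+0.8(y-1)^s\big),
$$

so $V\ge(1.8\cdot2.6^{q-2})^{-1}$. With $\log c>0.17$, these estimates give the following lower bounds.

| $q$ | $[2,3]$ | $[3,4]$ | $[4,5]$ | $[5,\infty)$ |
|---|---|---|---|---|
| $U$ | $0.88$ | $0.93$ | $0.97$ | $1$ |
| $V$ | $0.21$ | $0.08$ | $0.031$ | $0$ |

In each column $U+V\ge1$, and (4) is proved.

**3. Corollary.** *For $p\ge4$ and real $x$,*

$$
\mathbf E|T+x|^{p-2}\le c^p\,\mathbf E|\tilde T+x/c|^{p-2}. \tag{6}
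$$

Take $q=p-2$. By homogeneity, (4) gives, for all real $w$ and $x$,

$$
|w+x|^q-qxw^{\langle q-1\rangle}\le\tfrac12\big(|w+ax|^q+|w-ax|^q\big).
$$

Hence $\mathbf E|w+\xi_i|^q\le\mathbf E|w+a\varepsilon_i\xi_i|^q$. Replacing the summands one at a time, we obtain $\mathbf E|T+x|^q\le a^q\,\mathbf E|\tilde T+x/a|^q$. Now $a^q=c^p$ and $a\ge c$, and the function $x\mapsto\mathbf E|\tilde T+x|^q$ is even and convex. This proves (6).

We shall combine (6) with the zero-bias identity

$$
\mathbf E\,Tf(T)=\sum_i\mathbf E\,\xi_i\big(f(T_i+\xi_i)-f(T_i)\big)=\sum_i\mathbf E\,\xi_i^2\int_0^1f'(T_i+t\xi_i)\,dt. \tag{7}
$$

It holds for locally absolutely continuous $f$ with $f'(x)=O(1+|x|^{p-2})$.

**4. Characteristic functions.** *Let $g(x)=\cos x-1+x^2/2$ and $\Delta=\mathbf E\cos T-\mathbf E\cos\tilde T$. Then*

$$
|\Delta|\le\frac{B^2}{2\pi^2},\qquad|\Delta|\le\frac2\pi\,\mathbf Eg(\tilde T). \tag{8}
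$$

We need two elementary inequalities:

$$
|x-\sin x|\le x^2/\pi,\qquad|\sin x|-\cos x-1\le\tfrac2\pi g(x). \tag{9}
$$

It suffices to take $x\ge0$. The first says that $\sin x\ge x(\pi-x)/\pi$. On $[0,\pi/2]$ this follows from $\sin x\ge x-x^3/6$, on $[\pi/2,\pi]$ by symmetry, and for $x\ge\pi$ from $|\sin x|\le x-\pi$.

The second is clear for $x\le\pi/2$, where its left side is nonpositive, and for $x\ge\pi$, where its right side exceeds 1. On $[\pi/2,\pi]$ the right side minus the left side is convex. At $x=1.9$ this difference exceeds $0.036$ and its derivative has modulus less than $0.017$. So it is positive on the whole interval.

We prove (8) by induction, starting from the empty sum. Add a summand $\xi$, and put

$$
v=\mathbf E\xi^2,\qquad\alpha=\mathbf E\cos\xi,\qquad\beta=\mathbf E\sin\xi,\qquad\psi=\mathbf Eg(\xi)=\alpha-1+v/2 .
$$

The new value of $\Delta$ is $\alpha\Delta-\beta\,\mathbf E\sin T$. By centering and (9), $|\beta|\le v/\pi$ and $|\mathbf E\sin T|\le\min(1,B/\pi)$. Thus $|\Delta|$ grows by at most $vB/\pi^2$, which proves the first bound.

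Next, $|\beta|\le\frac2\pi\psi+1-|\alpha|$. For $\alpha\ge0$ this follows from $|\beta|\le v/\pi=\frac2\pi(\psi+1-\alpha)$. For $\alpha<0$ it follows from the second inequality in (9). Consequently

$$
|\beta\,\mathbf E\sin T|\le\tfrac2\pi\big(\psi+(1-|\alpha|)B/2\big).
$$

On the other hand,

$$
\mathbf Eg(\tilde T+\varepsilon\xi)-|\alpha|\,\mathbf Eg(\tilde T)=\psi+(1-|\alpha|)B/2+(|\alpha|-\alpha)(1-\mathbf E\cos\tilde T).
$$

The last term is nonnegative, so the second bound also passes to the new sum.

**5. Systems with a Poisson part.** A *system* is a finite, possibly empty, family of independent centered two-valued variables $\xi_i$, together with a finite measure $\nu$ with compact support in $\mathbb R\setminus\{0\}$. For a system we put

$$
T=\sum\xi_i+Y,\qquad \tilde T=\sum\varepsilon_i\xi_i+\tilde Y,
$$

where $Y$ and $\tilde Y$ are independent of the other terms and

$$
\log\mathbf Ee^{tY}=\int(e^{tu}-1-tu)\,\nu(du),\qquad\log\mathbf Ee^{t\tilde Y}=\int(\cosh tu-1)\,\nu(du).
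$$

Let $\mu$ be the sum of $\nu$ and the laws of the $\xi_i$, so that $B=\int u^2d\mu$. The *size* of the system is $M=\max\{|u|:u\in\operatorname{supp}\mu\}$. For a nonzero system put

$$
N(x)=\mathbf E|T+x|^p,\qquad\tilde N(x)=\mathbf E|\tilde T+x|^p,\qquad R=N(0)/\tilde N(0).
$$

The functions $N_i,\tilde N_i$ are defined in the same way with $\xi_i$ removed. If the family is empty and $\nu=\lambda\delta_u$, then $R=L(p,\lambda)/K(p,\lambda)$.

Take $k$ independent variables with law $(1-\nu(\mathbb R)/k)\delta_0+\nu/k$, and center them. As $k\to\infty$, the Laplace transforms of their sum and of their randomly signed sum converge everywhere to those of $Y$ and $\tilde Y$. So the moments converge too. Hence (6) holds for systems, and $R\le D^p(p)$. In particular,

$$
Q(p):=\sup_{\lambda>0}\frac{L(p,\lambda)}{K(p,\lambda)}\le D^p(p). \tag{10}
$$

Introduce the operators

$$
A_uh(x)=h(x+u)-h(x)-uh'(x),\qquad\tilde A_u=\tfrac12(A_u+A_{-u}).
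$$

We use the following variation formula [7, Lemma 2.5]. Let $p>2$, and let $\sigma$ be a finite signed measure with compact support such that $\nu+t\sigma\ge0$ for small $t\ge0$. When $\nu$ is replaced by $\nu+t\sigma$, the right derivatives of $N(0)$ and $\tilde N(0)$ at $t=0$ are

$$
\int A_uN(0)\,\sigma(du)\qquad\text{and}\qquad\int\tilde A_u\tilde N(0)\,\sigma(du). \tag{11}
$$

**6. Lower bound for the variance.** *For every $M_0$ there is $b>0$ with the following property for all sufficiently large $p$. If a system has size at most $1$ and $\tilde N(1/2)\le M_0\tilde N(0)$, then $B\ge bp$.*

Choose $\eta>0$ with $2M_0e^{-1/(4\eta)}<1/2$, and let $\ell=\eta p$. For large $p$,

$$
\mathbf E|\tilde T|^p1_{\{|\tilde T|<2\ell\}}\le\Big(1+\frac1{4\ell}\Big)^{-p}\mathbf E\big(|\tilde T|+\tfrac12\big)^p\le2M_0\Big(1+\frac1{4\ell}\Big)^{-p}\tilde N(0)\le\tfrac12\tilde N(0).
$$

Let $f(w)=\operatorname{sgn}(w)\,(|w|^{p-1}-\ell^{p-1})_+$. Since $wf(w)\ge|w|^p/2$ for $|w|\ge2\ell$, we get $\mathbf E\,\tilde Tf(\tilde T)\ge\tilde N(0)/4$.

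Now apply (7) to $\tilde T$. The Poisson part contributes $\int u^2\int_0^1\mathbf Ef'(\tilde T+t\varepsilon u)\,dt\,\nu(du)$, where $\varepsilon$ is an independent sign. The function $f'(w)=(p-1)|w|^{p-2}1_{\{|w|>\ell\}}$ is nondecreasing in $|w|$, and $|\tilde T_i|\le|\tilde T|+1$. Using the independence of $\xi_i$ and $\tilde T_i$, we obtain

$$
\mathbf E\,\tilde Tf(\tilde T)\le B\,\mathbf Ef'(|\tilde T|+2)\le Bp\,\ell^{-2}(1-2/\ell)^{-p}\tilde N(0).
$$

Thus $B/p\ge\frac14\eta^2(1-2/\ell)^p$, and the right side tends to $\frac14\eta^2e^{-2/\eta}>0$.

**7. Saddle-point asymptotics.** Let $p\to\infty$ along a sequence, with one system for each $p$. Call the sequence *regular* if $M=O(1)$ and $B\asymp p$. Put

$$
\Lambda(t)=\log\mathbf Ee^{tT},\qquad\gamma(t)=\Lambda(t)-p\log t\quad(t>0).
$$

Let $t_*$ be the minimum point of $\gamma$, so that $t_*\Lambda'(t_*)=p$. Define $\tilde\Lambda$, $\tilde\gamma$, $\tilde t_*$ in the same way for $\tilde T$.

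*For a regular sequence, $t_*\asymp1$, $\Lambda''(t_*)\asymp p$, and*

$$
\mathbf ET_+^p\sim(p/e)^p\,e^{\gamma(t_*)}\big(1+t_*^2\Lambda''(t_*)/p\big)^{-1/2}, \tag{12}
$$

$$
\frac{\mathbf E(T+x)_+^p}{\mathbf ET_+^p}-e^{t_*x}\to0\quad\text{in } C^3 \text{ on compact intervals.} \tag{13}
$$

*The same statements hold for $-T$ and $\tilde T$, with their own minimum points.*

Let $\mathbf E_t$ denote expectation with density $e^{tT-\Lambda(t)}$. Tilting a variable bounded by $M$ multiplies its law by a density between $e^{-2M|t|}$ and $e^{2M|t|}$. Together with the explicit formula for the Poisson part, this gives

$$
e^{-2M|t|}B\le\Lambda''(t)\le e^{2M|t|}B,\qquad|\Lambda'''(t)|\le2M\Lambda''(t).
$$

Since $\Lambda'(0)=0$, it follows that $t_*\asymp1$ and $\Lambda''(t_*)\asymp p$.

Put $\omega(y)=(y_+/p)^pe^{p-y}$. Then $0\le\omega\le1$, and $\omega(p+y\sqrt p)\to e^{-y^2/2}$ locally uniformly. Also, $\omega$ is $O(\sqrt p)$ times a gamma density whose characteristic function has modulus $(1+t^2)^{-(p+1)/2}$. Fourier inversion gives $\sup|\omega^{(k)}|=O(p^{-k/2})$ for $k=1,2,3$.

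For $t>0$ we have the identity

$$
\mathbf E(T+x)_+^p=(p/e)^p\,e^{\gamma(t)+tx}\,\mathbf E_t\,\omega(tT+tx). \tag{14}
$$

Under $\mathbf E_{t_*}$, the logarithm of the Laplace transform of $(t_*T-p)/\sqrt p$ at $s$ equals $s^2t_*^2\Lambda''(t_*)/(2p)+O(p^{-1/2})$. So this variable is asymptotically normal, and (14) with $t=t_*$, $x=0$ gives (12). In particular, $\mathbf E_{t_*}\omega(t_*T)$ stays away from zero. Now (13) follows from (14) and the bounds on $\omega^{(k)}$.

**8. Stationary systems.** Call a nonzero system *stationary* if

$$
R\ge c^p/2,\qquad A_uN(0)=R\,\tilde A_u\tilde N(0)\ \ (u\in\operatorname{supp}\nu),\qquad N_i(0)\le R\,\tilde N_i(0)\ \ \text{for all } i. \tag{15}
$$

These conditions are invariant under multiplication of the system by a nonzero number.

*Consider stationary systems with $p\to\infty$. After multiplication by suitable nonzero numbers they form a regular sequence for which*

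$$
\tilde t_*=c,\qquad t_*\to1,\qquad\gamma(t_*)\le\tilde\Lambda(c),\qquad\int\rho\,d\mu=O(1),\qquad \mathbf ET_-^p=o(\mathbf ET_+^p), \tag{16}
$$

*and, in $C^3$ on compact intervals,*

$$
N(x)/N(0)\to e^x,\qquad\tilde N(x)/\tilde N(0)\to\cosh cx. \tag{17}
$$

*Relation (17) also holds for $N_i,\tilde N_i$, for any choice of $i=i(p)$.*

*Regularity.* First scale so that $M=1$. Inequality (6) says that $N''(x)\le c^p\tilde N''(x/c)$. Integrating twice and using $c^{p+2}\le3R$, we get

$$
A_uN(0)\le3R\,\big(\tilde N(u/c)-\tilde N(0)\big). \tag{18}
$$

The same inequality, with the same $R$, holds for $N_i,\tilde N_i$.

If the size is attained on $\operatorname{supp}\nu$, then (15) and (18) give $\tilde N(1)\le3\tilde N(1/c)$.

Otherwise some $\xi_i$ takes a value of modulus $1$ with probability $r$, and its other value has modulus $d\le1$, where $(1-r)d=r$. Put $h=\tilde N_i-\tilde N_i(0)$, an even convex function vanishing at $0$. By (15) and (18),

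$$
R\,\mathbf Eh(\xi_i)=R\big(\tilde N(0)-\tilde N_i(0)\big)\le N(0)-N_i(0)=\mathbf EA_{\xi_i}N_i(0)\le3R\,\mathbf Eh(\xi_i/c).
$$

Hence $rh(1)\le3\big(r+(1-r)d\big)h(1/c)=6rh(1/c)$.

In both cases $F(1)\le6F(1/c)$, where $F=\tilde N$ or $F=\tilde N_i$. The function $F^{1/p}$ is convex, so

$$
cF^{1/p}(1/c)\le F^{1/p}(1)+(c-1)F^{1/p}(0).
$$

For large $p$ this yields

$$
F(1/2)\le F(1/c)\le\Big(\frac{c-1}{c-6^{1/p}}\Big)^pF(0)\le M_0F(0),
$$

with an absolute constant $M_0$. By item 6, $B\ge bp$. So after rescaling to $B=p$ the sequence is regular.

By item 7, a further rescaling by a factor $\asymp1$ gives $\tilde t_*=c$. After a possible change of sign, $\mathbf ET_+^p\ge\mathbf ET_-^p$.

*The limits.* Since the $\xi_i$ are uniformly bounded,

$$
\tilde\Lambda(c)-\Lambda(\pm1)=\int\rho(\pm u)\,\nu(du)+\sum_i\log\Big(1+\frac{\mathbf E\rho(\pm\xi_i)}{\mathbf Ee^{\pm\xi_i}}\Big)\asymp\int\rho(\pm u)\,\mu(du). \tag{19}
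$$

We have $c^p/2\le R\le\mathbf ET_+^p/\mathbf E\tilde T_+^p$. By (12) and (19),

$$
\tilde\Lambda(c)-O(1)\le\gamma(t_*)\le\gamma(1)=\Lambda(1)\le\tilde\Lambda(c).
$$

As $\gamma''(t)\ge p/t^2$, we get $t_*\to1$. By (19), $\int\rho\,d\mu=O(1)$.

By (2), $\rho(u)+\rho(-u)\ge\frac12(c^2-1)u^2$. So (19) shows that $\tilde\Lambda(c)-\Lambda(-1)$ is at least a positive multiple of $p$. Formula (14) for $-T$ gives $\mathbf ET_-^p\le(p/e)^pe^{\Lambda(-1)}$, which is exponentially smaller than $\mathbf ET_+^p$. This proves (16), and (17) follows from (13).

Removing one $\xi_i$ preserves regularity. It changes $\Lambda$, $\tilde\Lambda$ and their first derivatives by $O(1)$ on compact intervals. Hence $t_*$ and $\tilde t_*$ change by $O(1/p)$, and the negative part remains negligible. So (17) persists.

## 4. Proof of the main results

**Proof of Theorem 1.** Let $p\ge4$. By (6),

$$
\mathbf E|T_i+x|^{p-2}\le c^p\,\mathbf E|\tilde T_i+\varepsilon_ix|^{p-2}\qquad(x\in\mathbb R).
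$$

Apply (7) with $f(x)=x^{\langle p-1\rangle}$, first to $T$ and then to $\tilde T$:

$$
\begin{aligned}
\mathbf E|T|^p&=(p-1)\sum_i\mathbf E\,\xi_i^2\int_0^1|T_i+t\xi_i|^{p-2}dt\\
&\le c^p(p-1)\sum_i\mathbf E\,\xi_i^2\int_0^1|\tilde T_i+t\varepsilon_i\xi_i|^{p-2}dt=c^p\,\mathbf E|\tilde T|^p .
\end{aligned}
$$

The case $p=2$ is trivial. For $2<p<4$ we use the representation

$$
|x|^p=k_p\int_0^\infty g(tx)\,t^{-p-1}dt,\qquad k_p=\tfrac2\pi\,\Gamma(p+1)\,|\sin(\pi p/2)|.
$$

It gives

$$
\mathbf E|T|^p-\mathbf E|\tilde T|^p=k_p\int_0^\infty\big(\mathbf E\cos tT-\mathbf E\cos t\tilde T\big)\,t^{-p-1}dt. \tag{20}
$$

The second bound in (8) yields $D^p(p)\le1+2/\pi<c^3$. This settles $3\le p<4$.

For $2<p\le3$, normalize $B=1$, so that $\mathbf E|\tilde T|^p\ge1$. The first bound in (8) gives

$$
D^p(p)-1\le k_p\int_0^\infty\min\Big(2,\frac{t^4}{2\pi^2}\Big)t^{-p-1}dt\le w(p):=\frac{16\,\Gamma(p)}{\pi(4-p)(2\pi)^{p/2}} .
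$$

On $[2,3]$ the function $\log w(p)$ is convex and $\log(c^p-1)$ is concave. At the endpoints,

$$
w(2)=4/\pi^2<0.4053<c^2-1,\qquad w(3)<0.65<c^3-1 .
$$

Hence $w(p)\le c^p-1$ on $[2,3]$. Thus $D(p)\le c$ for all $p\ge2$.

For the lower bound, take the empty family and $\nu=\lambda_0p\,\delta_{z_0}$. This sequence is regular. By (3), $t_*=1$, $\tilde t_*=c$ and $\Lambda(1)=\tilde\Lambda(c)$. So (10) and (12) give

$$
D^p(p)\ge Q(p)\ge\frac{\mathbf ET_+^p}{2\,\mathbf E\tilde T_+^p}=(\kappa+o(1))\,c^p. \tag{21}
$$

Therefore $D(p)\to c$. ∎

**Proof of Theorem 2.** By (21), $Q(p)>c^p/2>1$ for large $p$. Suppose that $D^p(p)>Q(p)$ along a sequence $p\to\infty$.

*Step 1: an optimal system.* Every centered law is a mixture of centered laws with at most two values [15]. Both $\mathbf E|T|^p$ and $\mathbf E|\tilde T|^p$ are linear in each of the laws. Hence, for each $p$ in our sequence, some finite family of centered two-valued variables has $R>Q(p)$.

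Choose $J=\{u:j_1\le|u|\le j_2\}$, with $0<j_1<j_2<\infty$, containing all their values. Consider the nonzero systems formed by a subfamily of these variables and a measure $\nu$ on $J$.

For fixed $p$, the ratio $R$ attains its maximum on this class, for three reasons.

- There are finitely many subfamilies, and $R$ is weakly continuous in $\nu$, by convergence of Laplace transforms.
- If $\nu(J)\to\infty$, then $R\to1$, because the Laplace transforms of $T/\sqrt B$ and $\tilde T/\sqrt B$ converge to the Gaussian one.
- If the subfamily is empty and $\nu(J)\to0$, both moments equal $\int|u|^pd\nu+O(\nu(J)^2)$, and again $R\to1$.

The same reasoning shows that the supremum $Q(p)$ is attained for large $p$.

Fix a maximizing system. It has $R>Q(p)$. Formula (11) with $\sigma=\delta_u$ gives

$$
A_uN(0)\le R\,\tilde A_u\tilde N(0),\qquad u\in J. \tag{22}
$$

The choice $\sigma=-\nu$ and continuity in $u$ show that equality holds on $\operatorname{supp}\nu$. Comparison with the system without $\xi_i$ gives $N_i(0)\le R\tilde N_i(0)$. So the system is stationary. We normalize it as in item 8 and rescale $J$ with it.

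*Step 2: for large $p$ the subfamily is empty.* Suppose that along a subsequence it contains a variable $\xi=\xi_i$. Let $\xi$ take the values $u>0$ and $-d<0$ with probabilities $r$ and $1-r$. Then $ru=(1-r)d$ and $\mathbf E\xi^2=ru(u+d)$.

By (15), $N(0)/N_i(0)\ge\tilde N(0)/\tilde N_i(0)$. By (17) for $N_i,\tilde N_i$ and Taylor's formula, these two ratios equal

$$
\mathbf Ee^\xi+o(\mathbf E\xi^2)\qquad\text{and}\qquad\mathbf E\cosh c\xi+o(\mathbf E\xi^2),
$$

respectively. Hence

$$
r\rho(u)+(1-r)\rho(-d)=o\big(ru(u+d)\big).
$$

By (2), the second term is at least $\frac12(c^2-1)rud$. Thus $d=o(u)$ and $\rho(u)=o(u^2)$. Since $u$ is bounded, item 1 gives

$$
u\to z_0,\qquad r\to0,\qquad d\sim rz_0 .
$$

We now compare the terms of order $r^2$. Put $f=N_i/N(0)$ and $\tilde f=\tilde N_i/\tilde N(0)$. The two ratios above tend to 1, so $f\to e^x$ and $\tilde f\to\cosh cx$ in $C^3$ on compact intervals. Put

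$$
P=rA_u+(1-r)A_{-d},\qquad\tilde P=r\tilde A_u+(1-r)\tilde A_d .
$$

Then $N/N(0)=f+Pf$ and $\tilde N/\tilde N(0)=\tilde f+\tilde P\tilde f$.

In the rest of this step all expressions are evaluated at $0$. The last condition in (15), and (22) at the point $u\in J$, become

$$
Pf\ge\tilde P\tilde f,\qquad A_uf+A_uPf\le\tilde A_u\tilde f+\tilde A_u\tilde P\tilde f .
$$

Combining them, we get

$$
(1-r)\big(\tilde A_d\tilde f-A_{-d}f\big)\le r\big(A_uf-\tilde A_u\tilde f\big)\le r\big(\tilde A_u\tilde P\tilde f-A_uPf\big).
$$

The left side is asymptotic to $\frac12(c^2-1)z_0^2r^2$. The right side equals

$$
r^2\big(\tilde A_u^2\tilde f-A_u^2f\big)+O(rd^2).
$$

The expression in parentheses tends to $(\cosh cz_0-1)^2-(e^{z_0}-1-z_0)^2$, which is $0$ by (3). So the right side is $o(r^2)$, a contradiction.

*Step 3: for large $p$ the measure $\nu$ is a single atom.* Put

$$
\varphi(u)=\frac{\tilde A_u\tilde N(0)}{\tilde N(0)}-\frac{A_uN(0)}{N(0)} .
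$$

By Step 1, $\varphi\ge0$ on $J$ and $\varphi=0$ on $\operatorname{supp}\nu$. We have $\varphi(0)=\varphi'(0)=0$, and by (17), $\varphi''\to\rho''$ uniformly on compact intervals. Thus $\varphi(u)=\rho(u)+o(u^2)$ uniformly for $|u|\le M$.

Consequently $\operatorname{supp}\nu$ lies in a shrinking neighborhood of $z_0$, on which $\varphi$ is strictly convex by (3). If the support had two points, $\varphi$ would be negative between them. This is impossible, because the segment between them lies in $J$.

So the maximizing system consists only of a measure $\lambda\delta_u$, and $R\le Q(p)$. This contradicts $R>Q(p)$. Together with (10), it proves (1). ∎

**Proof of Theorem 3.** Let $\lambda=\lambda(p)$ be a maximizer in (1). By (11) and (21), the system with empty family and $\nu=\lambda\delta_1$ is stationary for large $p$. After the normalization of item 8, it has $\nu=\lambda\delta_u$ with

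$$
u=O(1),\qquad\lambda u^2\asymp p,\qquad\lambda\rho(u)=O(1).
$$

Hence $u\to z_0$. The equation $c\tilde\Lambda'(c)=p$ and (3) now give $\lambda/p\to\lambda_0$. By (12) and (16),

$$
D^p(p)=R=(\kappa+o(1))\,c^p\,e^{\gamma(t_*)-\tilde\Lambda(c)}\le(\kappa+o(1))\,c^p .
$$

The opposite inequality is (21). ∎

**Proof of Theorem 4.** For $p=2,4$ the moments of $T$ and $\tilde T$ coincide, and $L=K$.

Let $p=6$. Here

$$
K(6,\lambda)=\lambda+15\lambda^2+15\lambda^3,\qquad L(6,\lambda)=K(6,\lambda)+10\lambda^2 .
$$

So $Q(6)$ has the stated value, attained at $\lambda=15^{-1/2}$.

For the upper bound, discard zero summands and put

$$
v_i=\mathbf E\xi_i^2,\qquad x_i=\mathbf E\xi_i^3/v_i,\qquad W=\sum_iv_ix_i^2(B-v_i).
$$

In the sums below, the indices are ordered and distinct. We have

$$
\mathbf ET^6-\mathbf E\tilde T^6=10\sum_{i,j}v_iv_jx_ix_j\le10W .
$$

From $\mathbf E(\xi_i^2-x_i\xi_i-v_i)^2\ge0$ we get $\mathbf E\xi_i^4\ge v_ix_i^2+v_i^2$. Also $\mathbf E\xi_i^6\ge(\mathbf E\xi_i^4)^2/v_i\ge v_ix_i^4$. Therefore

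$$
\begin{aligned}
\mathbf E\tilde T^6&=\sum_i\mathbf E\xi_i^6+15\sum_{i,j}v_j\,\mathbf E\xi_i^4+15\sum_{i,j,k}v_iv_jv_k\\
&\ge15W+\sum_iv_i\big(x_i^4+15(B-v_i)^2\big)\ge(15+2\sqrt{15})\,W .
\end{aligned}
$$

This proves (1) for $p=6$.

Finally, let $2<p<4$. The characteristic function of $\tau_1-\tau_2$ is the modulus of that of $\theta-\lambda$. So (20) gives $Q(p)\le1$. Now take a bounded centered $\xi_1$ that is not symmetric, and let $\xi_2$ be an independent copy of $-\xi_1$. The difference of cosines in (20) is then $(\mathbf E\sin t\xi_1)^2$, which is not identically zero. Hence $D(p)>1$. ∎

## 5. Concluding remarks

**A. Hilbert spaces.** The constant $D(p)$ is the same for independent centered vectors in any nonzero separable real Hilbert space. Indeed, Gaussian variables embed such a space isometrically into $L_p$, where the scalar inequality can be applied pointwise and integrated. So Theorems 1–4 hold there as well.

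**B. Where the factor 2 remains.** Some restriction on $p$ in Theorem 1 is necessary. As $\lambda\to0$, we have $L(1,\lambda)\sim2\lambda$ and $K(1,\lambda)\sim\lambda$, so the constant for $p=1$ is 2.

Nor can the reverse inequality $\|\tilde T\|_p\le2\|T\|_p$ be improved uniformly in $p\ge2$. Take $\xi_1=\beta_1-r$ and $\xi_2=r-\beta_2$, where $\beta_1,\beta_2$ are independent Bernoulli variables with small mean $r$. Then $\|T\|_\infty=1$ and $\|\tilde T\|_\infty=2(1-r)$.

**C. An open question.** Theorems 2 and 4 suggest that (1) may hold for every $p\ge4$. We have not proved this.
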